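\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Optimal Dictionaries for Separable Subspaces:\\ The Exact Diversity-Discrimination Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how reliably $\sigma^{-r}$ Kronecker-structured classes can be distinguished from one observation when the noise level $\sigma$ vanishes and the dictionaries are chosen as well as possible. The model is real and Gaussian, the dimensions are fixed, and the dictionaries are tall, uniformly well conditioned and known to the classifier. For all such dimensions and every $r>0$, we obtain the optimal error exponent in closed form. First, we attain it by building one dictionary of each class from a division algebra and drawing the other at random. Next, we prove a matching converse for arbitrary dictionaries. It combines a stopping-time argument with a Fourier estimate, and shows that no design can improve the exponent by making its confusions occur together. As consequences, we find exactly when the outage bound is tight and exactly when independently drawn dictionaries are optimal on average.
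\end{abstract}

\section{Introduction}

Images and multichannel recordings are naturally matrices. A \emph{Kronecker-structured} (K-S) model describes an $m_1\times m_2$ signal by an $n_1$-dimensional subspace for its columns and an $n_2$-dimensional subspace for its rows. It needs far fewer parameters than a subspace model of the vectorized signal.

Jindal and Nokleby \cite{JN} asked what this economy costs in classification. For a fixed number of generic classes, they found that the error probability decays with exponent $n_1n_2-[2n_1-m_1]^+[2n_2-m_2]^+$. For growing dimensions, they bounded the number of distinguishable classes. They also gave an algorithm that searches for discriminative dictionaries. One question lies behind all three parts of their work: when there are many classes, how small can \emph{any} choice of dictionaries make the error?

The natural measure is the \emph{diversity-discrimination tradeoff}. Nokleby, Rodrigues and Calderbank \cite{NRC} introduced it for randomly drawn, unstructured subspaces, by analogy with noncoherent communication \cite{ZT02} and with the diversity-multiplexing tradeoff of Zheng and Tse \cite{ZT03}. In the communication problem the standard converse is the outage bound. Random codes attain it for long blocks \cite{ZT03}, and division algebra codes attain it when the block length is at least the number of transmit antennas \cite{Elia}. See \cite{VL} for real codes. For shorter blocks, \cite{ZT03} leaves a gap between the outage bound and an expurgated random coding bound.

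For K-S classes, the outage bound can fail at low rates, because the geometry of the two factors forces pairs of classes to be confusable. Counting these pairs does not by itself give a converse. A design might arrange for many pairs to be confused on the same observations, and so pay for all of them once. Excluding this possibility is the main difficulty.

In this paper, we find the optimal tradeoff for all tall, well-conditioned dictionaries of fixed dimensions. It has up to three parts: an algebraic part at low rates, a line of slope $-1$, and the outage curve. The two factors play different roles. Algebraic structure is needed only in the factor whose subspaces are forced to overlap less, and the other factor can be random.

Several ideas are borrowed. The three-part shape parallels the expurgated, straight-line and sphere-packing bounds of channel coding \cite{SGB}. The construction combines nonvanishing determinants \cite{Elia,VL} with the cut-and-project method \cite{Meyer}. The converse uses a metric form of Delsarte's pigeonhole bound for rank codes \cite{Del}, a Calder\'on--Zygmund stopping time \cite{Stein}, and a frequency decomposition in the spirit of the high-low method \cite{GSW}.

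Section \ref{s:def} defines the problem, and Section \ref{s:main} states the tradeoff and its consequences. Section \ref{s:ach} constructs optimal dictionaries. Section \ref{s:conv} proves the converse. Three lemmas are proved in the appendices.

\section{Problem Definition}\label{s:def}

\subsection{Kronecker-structured Signal Model}

Fix integers $1\le n_i<m_i$ for $i=1,2$, and a constant $K\ge1$. A \emph{design} with $L$ classes is a list of pairs $A_c\in\R^{m_1\times n_1}$, $B_c\in\R^{m_2\times n_2}$, $c=1,\dots,L$, with all singular values in $[1/K,K]$. The class $c$ is uniformly distributed. The classifier knows the design and observes
\begin{equation}
Y=A_cXB_c^\top+\sigma Z,
\end{equation}
where $X$ and $Z$ are independent with i.i.d.\ standard Gaussian entries.

\subsection{Diversity-Discrimination Tradeoff}

Let $P_e^*(\sigma,L)$ be the infimum of the average error probability over all designs and classifiers. For $r>0$, the \emph{optimal tradeoff} is
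\begin{equation}\label{e:def}
d^*(r)=\lim_{\sigma\to0}\frac{\log P_e^*(\sigma,\lceil\sigma^{-r}\rceil)}{\log\sigma}.
\end{equation}
The normalization is that of \cite{JN,NRC}. Put
\[
l_i=m_i-n_i,\qquad \ell=l_1+l_2,\qquad s_i=2n_i-m_i,\qquad n_0=\min\{n_1,n_2\}.
\]
Two generic subspaces in factor $i$ meet in dimension $[s_i]^+$. Transposing $Y$ if necessary, we assume throughout that $s_1\le s_2$.

For $\kappa\in[0,n_0]$, let $D(\kappa)$ be the piecewise linear function with $D(k)=(n_1-k)(n_2-k)$ at the integers. Define
\[
G(\kappa)=D(\kappa)+\ell\kappa,\qquad
\varphi(\kappa)=\begin{cases}l_1\kappa,&s_1\le0,\\ n_1[\kappa-s_1]^+,&s_1>0,\end{cases}\qquad
k_0=\min\Big\{n_0,\Big\lfloor\frac{s_1+s_2}{2}\Big\rfloor^+\Big\}.
\]
At the integers, $G(k)=n_1n_2-k(s_1+s_2-k)$. Hence $G$ decreases strictly on $[0,k_0]$ and is nondecreasing on $[k_0,n_0]$. Also $\varphi(\kappa)\le l_1\kappa$.

\subsection{Subspace Geometry}

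We write $q=1/\sigma$. The Euclidean or Frobenius norm is $|\cdot|$, and the operator norm is $\|\cdot\|$. Singular values $\lambda_1\ge\lambda_2\ge\cdots$ are padded with zeros. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters, and $\lessapprox$ also hides a power of $\log q$. A \emph{frame} is an ordered orthonormal basis. Random frames are Haar distributed.

We describe subspaces as graphs. For $P_c\in\R^{l_1\times n_1}$ and $Q_c\in\R^{l_2\times n_2}$ of operator norm at most one, set
\[
\Phi_c(X)=\begin{bmatrix}I\\P_c\end{bmatrix}X\begin{bmatrix}I\\Q_c\end{bmatrix}^\top
=\begin{bmatrix}X&XQ_c^\top\\P_cX&P_cXQ_c^\top\end{bmatrix}.
\]
A finite indexed family of such pairs is a \emph{code}, and the pairs are its \emph{members}.

Under Lebesgue measure, $X=\sum_a\lambda_au_av_a^\top$ with independent random frames $(u_a)$ and $(v_a)$. The singular values are independent of the frames and have density proportional to $\prod_a\lambda_a^{|n_1-n_2|}\prod_{a<b}(\lambda_a^2-\lambda_b^2)$ \cite{Muir}. Thus, for $1\ge t_1\ge\dots\ge t_{n_0}\ge0$,
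\begin{equation}\label{e:vol}
\mathrm{vol}\{X:\lambda_a(X)\le q^{t_a-1}\text{ for all }a\le n_0\}\asymp q^{-\sum_a(n_1+n_2+1-2a)(1-t_a)}\le q^{-D(\kappa)},\qquad \kappa=\sum_at_a .
\end{equation}
The last step is an equality when $t_a=\tau_a(\kappa):=\min\{1,[\kappa-a+1]^+\}$. We call $\kappa$ the \emph{level}. It is the effective rank of $X$ above the noise.

\begin{lemma}\label{l:frame}
Let $\Xi$ have $h$ columns and singular values $\lambda_i$. Let $R_1\ge\dots\ge R_h>0$, and put $\omega=\prod_{i,a\le h}\min\{1,R_a/\lambda_i\}$. Let $(o_a)$ be a random frame of $\R^h$.
\begin{enumerate}
\item $\Pr(|\Xi o_a|\le R_a\text{ for all }a)\lesssim\omega$. The event is empty unless $\lambda_a\le\sqrt hR_a$ for all $a$.
\item If $\lambda_a\le R_a$ for all $a$, then $\Pr(|\Xi o_a|\le\sqrt hR_a\text{ for all }a)\gtrsim\omega$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}Appendix \ref{a:frame}.\end{IEEEproof}

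\section{The Optimal Tradeoff}\label{s:main}

\begin{theorem}\label{t:main}
Let $1\le n_i<m_i$, $s_1\le s_2$ and $K\ge1$. For every $r>0$, the limit \eqref{e:def} exists and
\begin{equation}\label{e:main}
d^*(r)=\min\big\{D(\kappa)+[\ell\kappa-r]^+:\ 0\le\kappa\le n_0,\ \varphi(\kappa)\le r\big\}.
\end{equation}
It is attained by dictionaries with orthonormal columns and the nearest-subspace classifier.
\end{theorem}
\begin{IEEEproof}Sections \ref{s:ach} and \ref{s:conv}.\end{IEEEproof}

In \eqref{e:main}, $D(\kappa)$ is the exponent of the event that $X$ has level $\kappa$. At that level there is room for $q^{\ell\kappa}$ classes. The constraint describes the levels at which some confusion is unavoidable. By the monotonicity of $D$ and $G$, the right side of \eqref{e:main} equals
\begin{equation}\label{e:three}
\begin{cases}
G(\varphi^{-1}(r))-r,&0<r\le\varphi(k_0),\\
G(k_0)-r,&\varphi(k_0)<r\le\ell k_0,\\
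D(\min\{r/\ell,n_0\}),&r>\ell k_0.
\end{cases}
\end{equation}

\begin{corollary}\label{c:gap}
Under the assumptions of Theorem \ref{t:main}:
\begin{enumerate}
\item $d^*(0+)=n_1n_2-[s_1]^+[s_2]^+$, and $d^*(r)>0$ if and only if $r<\ell n_0$.
\item The outage bound $D(\min\{r/\ell,n_0\})$ is tight if and only if $r\ge\ell k_0$. It is tight for all $r>0$ if and only if $s_1+s_2\le1$.
\item Draw all $P_c$ and $Q_c$ independently and uniformly from the operator-norm unit balls, and use orthonormal bases of their graphs. The ensemble-average error has exponent $\min_\kappa\{D(\kappa)+[\ell\kappa-r]^+\}$. This is optimal if and only if $r\ge\varphi(k_0)$. It is optimal for all $r>0$ if and only if $s_2-s_1\le1$ or $s_1+s_2\le1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The ensemble exponent is achieved by the argument of Section \ref{s:ach}, with the constraint on $\kappa$ omitted. For the reverse inequality, fix the frames and a member with $\|P_c\|,\|Q_c\|\le1/2$. Each other member independently collides with it at level $\kappa$, in the sense of Section \ref{s:conv}, with probability $\gtrsim q^{-\ell\kappa}$. Now apply the proof of Lemma \ref{l:coll}. The remaining claims follow from \eqref{e:three} and the strict decrease of $G$ on $[0,k_0]$.
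\end{IEEEproof}

The first item recovers the diversity order of \cite{JN} as an endpoint. As an example, take $7\times7$ signals with $n_1=4$ and $n_2=6$. The three curves are linear between the following points.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
$r$&$0+$&4&8&12&16\\\hline
Outage bound&24&15&8&3&0\\\hline
Optimal design&19&12&7&3&0\\\hline
Ensemble average&15&11&7&3&0\\\hline
\end{tabular}
\end{center}

\section{Dictionary Design}\label{s:ach}

We use one algebraic fact. For every $h'\ge1$, there is a full lattice in $\R^{h'\times h'}$ whose nonzero elements have $|\det|\ge1$. It is an order in a central division algebra of degree $h'$ over $\mathbb{Q}$ that splits over $\R$. Such algebras exist by \cite[\S32]{Reiner}; see also \cite{VL}.

\begin{lemma}\label{l:nvd}
For every $L\ge2$ there are $P_1,\dots,P_L\in\R^{l_1\times n_1}$, with $\|P_c\|\le1$, that have the following properties. Let $1\ge t_1\ge\dots\ge t_{n_1}\ge0$ and $\kappa=\sum_at_a\le n_0$, and consider the inequalities
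\begin{equation}\label{e:conf}
|(P_c-P_{c'})u_a|\le2q^{-t_a},\qquad a=1,\dots,n_1.
\end{equation}
\begin{enumerate}
\item If \eqref{e:conf} holds for some frame and some $c\ne c'$, then $q^{\varphi(\kappa)}\lesssim L$.
\item For each $c$ and a random frame, the expected number of $c'\ne c$ satisfying \eqref{e:conf} is $\lesssim Lq^{-l_1\kappa}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $h=\min\{l_1,n_1\}$ and $h'=\max\{l_1,n_1\}$. Take the lattice points whose first $h$ rows have norm at most $R$ and whose remaining rows have norm at most a large constant. For large $R$ there are $\gtrsim R^{hh'}$ of them. Keep only their first $h$ rows. By Hadamard's inequality, the difference $\Delta$ of any two satisfies
\begin{equation}\label{e:nvd}
\det(\Delta\Delta^\top)\gtrsim1.
\end{equation}
Choose $R\asymp L^{1/(hh')}$, retain $L$ points, divide by $R$, and transpose if $l_1>n_1$. This defines the $P_c$.

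By \eqref{e:nvd}, the $h$ largest singular values of $P_c-P_{c'}$ have product $\gtrsim L^{-1/h'}$. Under \eqref{e:conf}, Lemma \ref{l:frame} gives $\lambda_i\lesssim q^{-t_{n_1+1-i}}$. The product is therefore $\lesssim q^{-\kappa}$ if $s_1\le0$, and $\lesssim q^{-[\kappa-s_1]^+}$ if $s_1>0$. This proves the first claim.

For the second claim, fix $c$ and return to the unscaled $h\times h'$ differences $\Delta$. Define
\[
N(\Delta)=\{\Delta+(\Delta\Delta^\top)^{1/2}E:\|E\|\le1/2\},\qquad \mathrm{vol}\,N(\Delta)\asymp\det(\Delta\Delta^\top)^{h'/2}.
\]
If $P\in N(\Delta)$, then $\frac14\Delta\Delta^\top\preceq PP^\top\preceq\frac94\Delta\Delta^\top$. For a given $P$, the matrices $(PP^\top)^{-1/2}\Delta$ with $P\in N(\Delta)$ are thus bounded. By \eqref{e:nvd} and the AM--GM inequality, they are separated by $\gtrsim\det(PP^\top)^{-1/(2h)}$. Since $\det(PP^\top)\gtrsim1$, their number is $\lesssim\det(PP^\top)^{h'/2}$. Consequently
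\begin{equation}\label{e:dens}
\sum_\Delta\frac{\mathbf 1\{P\in N(\Delta)\}}{\mathrm{vol}\,N(\Delta)}\lesssim\mathbf 1\{\|P\|\le3R\}.
\end{equation}
For an $l_1\times n_1$ matrix $P$, the probability that $\sum_aq^{2t_a}|Pu_a|^2\le C$ depends only on the singular values of $P$, and it is nonincreasing in each of them. So, at the cost of increasing $C$, we may replace each difference by any point of its set $N(\Delta)$. After rescaling, \eqref{e:dens} bounds the expected count by a constant times
\[
R^{hh'}\,\E\,\mathrm{vol}\Big\{P:\sum_aq^{2t_a}|Pu_a|^2\le C\Big\}\lesssim Lq^{-l_1\kappa}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of achievability]
Let $L=\lceil q^r\rceil$. Take the $P_c$ from Lemma \ref{l:nvd}, and draw the $Q_c$ independently and uniformly from the unit ball. Let $A_c$ and $B_c$ be orthonormal bases of the graphs. Then $Y=\Phi_c(\tilde X)+\sigma Z$, where $\tilde X$ has uniformly bounded density. Outside an event of probability smaller than every power of $\sigma$, we have $|\tilde X|,|Z|\le\log q$.

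If the nearest-subspace rule errs, then $|\Phi_c(\tilde X)-\Phi_{c'}(X')|\le2\sigma|Z|$ for some $c'\ne c$ and some $X'$. The upper left block gives $|\tilde X-X'|\le2\sigma|Z|$. The off-diagonal blocks then give
\[
|(P_c-P_{c'})\tilde X|\le\delta,\qquad |\tilde X(Q_c-Q_{c'})^\top|\le\delta,\qquad \delta:=4\sigma\log q.
\]
We may bound the probability of this event using Lebesgue measure on $|\tilde X|\le\log q$.

Define $t_a$ by $q^{t_a}=\max\{1,\lambda_a(\tilde X)/\delta\}$, and let $\kappa=\sum_at_a$. The first inequality implies \eqref{e:conf}, so it is impossible unless $\varphi(\kappa)\le r+o(1)$. Given $\tilde X$, the second has probability $\lesssim q^{-l_2\kappa}$. Given the singular values, the error probability is therefore $\lesssim\min\{1,Lq^{-\ell\kappa}\}$. Summing over dyadic ranges of the singular values and using \eqref{e:vol}, the average error is
\[
\lessapprox\max_{\varphi(\kappa)\le r+o(1)}q^{-D(\kappa)-[\ell\kappa-r]^+}.
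\]
Some choice of the $Q_c$ does at least this well. The right side of \eqref{e:main} is continuous in $r$, which completes the proof.
\end{IEEEproof}

\section{Converse}\label{s:conv}

\subsection{Collisions}

Let $J=\lceil\log q\rceil$. From now on, levels lie on the grid $[0,n_0]\cap J^{-1}\mathbb{Z}$. Since $q^{1/J}\le e$, rounding an exponent to this grid changes our estimates only by constant factors.

Let $(u_a)$ and $(v_a)$ be independent random frames of $\R^{n_1}$ and $\R^{n_2}$, and let $C_0$ be a large constant. Two distinct members \emph{collide at level} $\kappa$ if, for all $a$,
\begin{equation}\label{e:coll}
|(P_c-P_{c'})u_a|\le C_0q^{-\tau_a(\kappa)},\qquad |(Q_c-Q_{c'})v_a|\le C_0q^{-\tau_a(\kappa)}.
\end{equation}
Inequalities with $\tau_a=0$ hold automatically. Let $p_\kappa(c)$ be the probability that $c$ collides with some other member of the code $\cC$, and put
\[
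\pi(c)=\sum_\kappa q^{-D(\kappa)}p_\kappa(c),\qquad \Pi(\cC)=\frac1{|\cC|}\sum_{c\in\cC}\pi(c).
\]

\begin{lemma}\label{l:coll}
For every design with $L$ classes and error probability $P_e$, there is a code with $|\cC|\gtrsim L$ and $\Pi(\cC)\lessapprox P_e$.
\end{lemma}
\begin{IEEEproof}
Cover the two Grassmannians by finitely many small charts. After orthogonal changes of coordinates, a fixed fraction of the classes have $Y=\Phi_c(\tilde X)+\sigma Z$ with $\|P_c\|,\|Q_c\|\le1$. These form $\cC$. By the conditioning assumption, the density of $\tilde X$ is $\gtrsim1$ on $\|\tilde X\|\le1$ in each class. At the cost of a constant, we may replace it by Lebesgue measure on that ball and reveal $\tilde X$ to the classifier.

By \eqref{e:vol}, the set where $\lambda_a(\tilde X)\le q^{\tau_a(\kappa)-1}$ for all $a$ has measure $\gtrsim q^{-D(\kappa)}$. On this set, members that collide in the singular frames of $\tilde X$ have means within $O(\sigma)$ of each other. Partition the observation space by a randomly shifted grid whose side is a large multiple of $\sigma$. Each colliding member shares its cell with probability at least $1/2$. Pair off members within cells. In each pair, the two conditional error probabilities have sum $\gtrsim1$. Hence $P_e\gtrsim q^{-D(\kappa)}|\cC|^{-1}\sum_cp_\kappa(c)$. Now sum over the $O(\log q)$ levels.
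\end{IEEEproof}

\subsection{Levels at Which Every Pair Intersects}

For $0<\gamma\le1$, put $\psi_\gamma(N)=N\min\{1,\gamma(N-1)\}$. Summed over the groups of a partition, $\psi_1$ counts the members that are not alone. The next lemma says that below the forced intersection dimension, every family has at least the collision rate of a random one.

\begin{lemma}\label{l:cz}
Consider $N$ matrices of size $l\times n$ and operator norm at most one, a random frame of $\R^n$, and a level $\kappa\le n-l$. There is a random partition into groups, of sizes $N_j$, such that any two matrices in a group satisfy the inequalities \eqref{e:coll} for this frame, and
\[
\E\sum_j\psi_\gamma(N_j)\gtrsim\psi_{\gamma q^{-l\kappa}}(N)\qquad\text{for all }0<\gamma\le1.
\]
\end{lemma}
\begin{IEEEproof}Appendix \ref{a:cz}.\end{IEEEproof}

This lemma lets us eliminate the second factor. Define the polar ellipsoids in $\R^{l_1\times n_1}$
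\[
\Omega_\kappa=\Big\{\Delta:\sum_aq^{2\tau_a(\kappa)}|\Delta u_a|^2\le1\Big\},\qquad
\Omega_\kappa^*=\Big\{\xi:\sum_aq^{-2\tau_a(\kappa)}|\xi u_a|^2\le1\Big\}.
\]
For an integer $k$, the sets $\Omega_k$ and $\Omega_k^*$ depend only on the span of $u_1,\dots,u_k$. Let $\mu_\kappa(c)$ count the $c'\in\cC$, including $c$ itself, with $P_c-P_{c'}\in\Omega_\kappa$. For a large constant $C_1$, call $c$ \emph{heavy} at $\kappa$ if $\mu_\kappa(c)\ge C_1q^{l_2\kappa}$, and \emph{light} otherwise. Put
\[
b_\kappa=q^{\ell\kappa}\,\#\{c\text{ heavy at }\kappa\}+\mathbf 1\{\kappa\le s_2\}\,q^{l_1\kappa}\sum_{c\text{ light at }\kappa}(\mu_\kappa(c)-1).
\]

\begin{lemma}\label{l:b}
If $\pi(c)\le T$ for every $c\in\cC$, then $\E b_\kappa\lesssim Tq^{G(\kappa)}|\cC|$ at every level.
\end{lemma}
\begin{IEEEproof}
Fix $(u_a)$. Group the members by the cells containing the vectors $P_cu_a$, using randomly shifted grids of side $Mq^{-\tau_a}$ with $M$ a large constant. With probability at least $1/2$, the group of $c$ has at least $\mu_\kappa(c)$ members.

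The vectors $Q_cv_a$ occupy $O(q^{l_2\kappa})$ cells of sides $q^{-\tau_a}$. So at least half of any group of size $C_1q^{l_2\kappa}$ or more collides. If $\kappa\le s_2$, Lemma \ref{l:cz} also gives $\gtrsim\psi_{q^{-l_2\kappa}}(N)$ colliding members, on average, in any group of size $N$. Thus $\E b_\kappa\lesssim q^{\ell\kappa}\sum_cp_\kappa(c)$. Finally, $p_\kappa(c)\le Tq^{D(\kappa)}$.
\end{IEEEproof}

\subsection{Levels at Which Only Some Pairs Intersect}

For a nonempty $g\subseteq\cC$, define the mean number of neighbors
\[
\nu_\kappa(g)=\frac1{|g|}\sum_{c,c'\in g,\ c\ne c'}\Pr(P_c-P_{c'}\in\Omega_\kappa).
\]

\begin{lemma}\label{l:pairs}
Suppose that $0<s_1<\kappa$, $r>\varphi(\kappa)$ and $|\cC|\gtrsim q^r$. Then $\nu_\kappa(\cC)\gtrsim q^{r-l_1\kappa}$ for large $q$.
\end{lemma}
\begin{IEEEproof}
Let $\kappa'=\kappa-s_1\le l_1$, and take a random frame $(o_a)$ of $\R^{l_1}$. Quantize each $P_c^\top o_a$ using cells of diameter $c_0q^{-\tau_a(\kappa')}$, where $c_0$ is a small constant. There are $O(q^{n_1\kappa'})=o(|\cC|)$ joint cells. So $\gtrsim|\cC|^2q^{-n_1\kappa'}$ ordered pairs of distinct members share a cell.

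Let $\Delta$ be the difference of a pair that can share a cell. Apply part 1 of Lemma \ref{l:frame} to $\Delta^\top$, and part 2 to $\Delta$ with radii a small constant times $q^{-\tau_a(\kappa)}$. Up to constants, the second application has the same radii together with $s_1$ more equal to $1/q$. It has the same singular values together with $s_1$ zeros. Hence
\[
\frac{\Pr(\Delta\in\Omega_\kappa)}{\Pr(\text{the pair shares a cell})}\gtrsim\prod_{i\le l_1}\min\{1,(q\lambda_i)^{-1}\}^{s_1}\gtrsim q^{-s_1(l_1-\kappa')},
\]
where the last step uses the bounds on $\lambda_i$ from part 1. Sum over pairs, and note that $n_1\kappa'+s_1(l_1-\kappa')=l_1\kappa$.
\end{IEEEproof}

We must now show that these pairs cannot hide in large clusters. For $g\subseteq\cC$, define
\[
\hat g(\xi)=\sum_{c\in g}e^{i\langle\xi,P_c\rangle},\qquad
\cE_\kappa(g)=q^{l_1\kappa}\,\#\{(c,c')\in g^2:P_c-P_{c'}\in\Omega_\kappa\}.
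\]
The count includes the diagonal. For every constant $C>0$,
\begin{equation}\label{e:planch}
\int_{C\Omega_\kappa^*}|\hat g|^2\asymp\cE_\kappa(g).
\end{equation}
To see this, map $\Omega_\kappa$ to the unit ball. The pair count at any fixed radius is comparable to the sum of the squared numbers of points in unit cubes. A Gaussian majorant of the ball gives the upper bound in \eqref{e:planch}. A compactly supported minorant with nonnegative Fourier transform gives the lower bound.

We use four consequences of \eqref{e:planch} and the definitions.
\begin{itemize}
\item[(E1)] If $\kappa\le\kappa'$, then $\cE_\kappa(g)\lesssim\cE_{\kappa'}(g)$.
\item[(E2)] $\cE_\kappa(g_1\cup\dots\cup g_N)\lesssim N\sum_j\cE_\kappa(g_j)$.
\item[(E3)] If all of $g$ is light at $\kappa$, then $\cE_\kappa(g)\lesssim q^{\ell\kappa}|g|$. If also $\kappa\le s_2$, then $\cE_\kappa(g)\le q^{l_1\kappa}|g|+b_\kappa$.
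\item[(E4)] If every member of $g$ is heavy at $\kappa$ and light at some level in $(\kappa,\kappa']$, then $\cE_\kappa(g)\lessapprox\sum_{\kappa\le\kappa''<\kappa'}b_{\kappa''}$.
\end{itemize}
For (E4), split $g$ according to the first light level after $\kappa$, and apply (E1)--(E3). Each part is heavy at the preceding grid point.

Let $\Theta(y)$, for $y\ge0$, be the piecewise linear function with $\Theta(t)=t^2$ at the integers.

\begin{lemma}\label{l:fourier}
Let $k$ be an integer with $0<s_1<k\le k_0$, and suppose that $\nu_k(g)\le1$ for every nonempty $g\subseteq\cC$. Let $\cA$ be the set of members heavy at $k$, and let $\cL_t$ be the set of members light at $k+t$. Then
\[
\E\,\cE_k(\cA\cap\cL_{n_0-k})\le q^{o(1)}\,\E\beta,\qquad\text{where}\quad\beta=\sum_{\kappa\ge k}q^{-\Theta(\kappa-k)}b_\kappa.
\]
\end{lemma}
\begin{IEEEproof}Appendix \ref{a:fourier}.\end{IEEEproof}

The factor $q^{-\Theta}$ is the essential gain. A large cluster survives at higher levels, but $G$ may have grown there by as much as $\Theta$. The lemma recovers exactly this loss.

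\subsection{Proof of the Converse}

\begin{theorem}\label{t:conv}
Fix $r>0$ and $\kappa\in[0,n_0]$. The following hold uniformly over codes with $|\cC|\gtrsim q^r$, as $q\to\infty$.
\begin{enumerate}
\item If $r>\ell\kappa$, then $\Pi(\cC)\gtrsim q^{-D(\kappa)}$.
\item If $\kappa\le k_0$ and $\varphi(\kappa)<r\le\ell\kappa$, then $\Pi(\cC)\ge q^{r-G(\kappa)-o(1)}$.
\end{enumerate}
\end{theorem}

Together with Lemma \ref{l:coll}, this proves the converse in Theorem \ref{t:main}. In the three cases of \eqref{e:three}, take $\kappa\uparrow\varphi^{-1}(r)$, $\kappa=k_0$, and $\kappa\uparrow\min\{r/\ell,n_0\}$, respectively.

\begin{IEEEproof}
Part 1 is the pigeonhole principle, since level $\kappa$ has $O(q^{\ell\kappa})$ cells. For part 2, note that $\kappa\le k_0\le s_2$. Decreasing $r$ by an arbitrarily small amount, we may assume that $r\ne l_1\kappa$.

\textbf{Case 1:} $r>l_1\kappa$. Quantizing the first factor puts half of the members in groups of size $\gtrsim q^{r-l_1\kappa}$. Apply Lemma \ref{l:cz} to the second factor in each group. The average of $p_\kappa(c)$ is then $\gtrsim q^{r-\ell\kappa}$, as required.

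\textbf{Case 2:} $\kappa\le s_1$. Apply Lemma \ref{l:cz} to the first factor with $\gamma=q^{-l_2\kappa}$, and then to the second with $\gamma=1$. The same bound follows.

\textbf{Case 3:} $\varphi(\kappa)<r<l_1\kappa$ and $\kappa>s_1$. Here $s_1>0$. We use induction on $s_1$, with Cases 1 and 2 covering $s_1\le0$.

Suppose first that $r-\ell>(n_1-1)(\kappa-s_1)$. Condition on $u_1$ and $v_1$, and quantize $(P_cu_1,Q_cv_1)$ at scale $1/q$. Half of the members lie in groups of size $\gtrsim q^{r-\ell}$. Restrict each group to $u_1^\perp$ and $v_1^\perp$. This lowers each $n_i$ and $s_i$ by one and leaves $l_i$ unchanged. A collision at level $\kappa'$ in the new problem is a collision at level $\kappa'+1$ in the old one, with the same value of $D$. The inductive hypothesis applies to $(r-\ell,\kappa-1)$ and gives the claim.

We may therefore assume that $r\le\ell+(n_1-1)(\kappa-s_1)$. Put $k=\lceil\kappa\rceil\le k_0$ and $w=n_1-k$. Direct calculation gives
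\[
G(k)-\ell-(n_1-1)(k-s_1)=w(s_1+s_2-k+l_2-1)+l_2(k-1)\ge kw.
\]
Since $G(\kappa)\ge G(k)$ and $n_1-1\ge l_1$, it follows that
\begin{equation}\label{e:room}
G(\kappa)-r\ge kw+l_1(k-\kappa).
\end{equation}

Suppose, for a contradiction, that $\Pi(\cC)\le T/2$ for arbitrarily large $q$, where $T=q^{r-G(\kappa)-\eta}$ and $\eta>0$ is fixed. Discard the members with $\pi(c)>T$. At least half remain, and Lemma \ref{l:b} now applies to every subcode.

By Lemma \ref{l:pairs}, the remaining code has $\nu_\kappa\ge\nu_0$ for some $\nu_0\asymp q^{r-l_1\kappa}=o(1)$. Replace $\cC$ by a minimal subcode with this property, and write $\nu=\nu_\kappa(\cC)$. By minimality, $\nu_\kappa(g)\le\nu$ for all nonempty $g\subseteq\cC$. Moreover $\nu\le1$. This is clear if $|\cC|=2$. Otherwise, deleting a uniformly chosen member shows that $\nu\le\nu_0(|\cC|-1)/(|\cC|-2)\le2\nu_0$. Since $\Omega_k\subseteq\Omega_\kappa$, Lemma \ref{l:fourier} applies.

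Separating the pairs that contain a light member gives
\[
q^{l_1\kappa}\nu|\cC|\le2\E b_\kappa+\E\,\cE_\kappa(\{c\text{ heavy at }\kappa\}).
\]
Cover the heavy set by three parts, and use (E1) and (E2).
\begin{itemize}
\item Members that are heavy at $\kappa$ and light at $k$ contribute $\lessapprox Tq^{G(\kappa)}|\cC|$. This follows from (E4), Lemma \ref{l:b}, and the decrease of $G$ on $[\kappa,k]$.
\item Members of $\cA\cap\cL_{n_0-k}$ contribute at most $Tq^{G(k)+o(1)}|\cC|$. This follows from Lemmas \ref{l:fourier} and \ref{l:b}, because $2k\le s_1+s_2$ implies $G(k+y)\le G(k)+\Theta(y)$.
\item The set $g$ of members heavy at $n_0$ has $\E|g|\lesssim T|\cC|$ by Lemma \ref{l:b}. If a difference lies in $\frac12\Omega_k$, it stays in $\Omega_k$ when the span of $u_1,\dots,u_k$ moves by a small multiple of $1/q$. It therefore contributes $\gtrsim q^{-kw}$ to $|g|\nu_\kappa(g)$. Pair counts at two fixed radii are comparable, so $\cE_k(g)\lesssim q^{l_1k}(1+q^{kw}\nu)|g|$.
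\end{itemize}
Using $l_1k\le G(k)\le G(\kappa)$ and \eqref{e:room}, we obtain
\[
q^{l_1\kappa}\nu\le Tq^{G(\kappa)+o(1)}+Tq^{l_1k+kw+o(1)}\nu\le q^{r-\eta+o(1)}+q^{-\eta+o(1)}q^{l_1\kappa}\nu.
\]
This contradicts $q^{l_1\kappa}\nu\gtrsim q^r$.
\end{IEEEproof}

\section{Conclusion}

We have found the optimal diversity-discrimination tradeoff of the real K-S model for tall, uniformly well-conditioned dictionaries of any fixed dimensions. The converse holds for every such design, however it was obtained, and one algebraic factor together with one random factor attains it. The threshold $\ell n_0$ is the fixed-dimension counterpart of the upper capacity prelog in \cite{JN}. We have not addressed their large-dimension limit at fixed noise, dictionaries that must be estimated from data, or tensors of higher order.

\appendices

\section{Proof of Lemma \ref{l:frame}}\label{a:frame}

If the event in part 1 occurs, then $\Xi$ has norm at most $\sqrt hR_a$ on the span of $o_a,\dots,o_h$. The min-max principle gives $\lambda_a\le\sqrt hR_a$. In both parts we may therefore discard the factors of $\omega$ with $i\ge a$, since they are $\asymp1$.

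We use induction on $h$. In the right singular coordinates of $\Xi$, the set of unit vectors $o$ with $|o^{(i)}|\le\min\{1,R_h/\lambda_i\}$ for all $i<h$ has measure $\asymp\prod_{i<h}\min\{1,R_h/\lambda_i\}$. This set contains every $o$ with $|\Xi o|\le R_h$. Under the hypothesis of part 2, each of its points satisfies $|\Xi o|\le\sqrt hR_h$.

Now condition on $o_h$. The restriction of $\Xi$ to $o_h^\perp$ has singular values $\lambda_i'$ with $\lambda_i-|\Xi o_h|\le\lambda_i'\le\lambda_i$. When $|\Xi o_h|\lesssim R_h$, we thus have $\min\{1,R_a/\lambda_i'\}\asymp\min\{1,R_a/\lambda_i\}$. The inductive hypothesis supplies the remaining factors.

\section{Proof of Lemma \ref{l:cz}}\label{a:cz}

Call the matrices $Q_c$. We first treat one uniform unit vector $v\in\R^n$, where $n\ge l+1$, at a resolution $\delta\le1$. Group the points $Q_cv$ by a randomly shifted grid of side $M\delta$, with $M$ a large constant. We claim that
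\begin{equation}\label{e:one}
\E\sum_j\psi_\gamma(N_j)\gtrsim\psi_{\gamma\delta^l}(N).
\end{equation}
Let $\varrho_0=\delta/(6\sqrt l)$. At most $\varrho_0^{-l}$ cells are occupied. If $N>2\varrho_0^{-l}$, half of the matrices lie in groups of size greater than $N\varrho_0^l/2>1$, and \eqref{e:one} follows.

Suppose that $2\le N\le2\varrho_0^{-l}$. Call $c$ \emph{crowded} if $|Q_cv-Q_{c'}v|\le\delta$ for some $c'\ne c$. A crowded index shares its cell with probability at least $1/2$. It therefore suffices to show that the expected number of crowded indices is $\gtrsim N^2\delta^l$.

Conditioning on a random subspace containing $v$, we may assume that $n=l+1$. Give $S^l\times\R^l$ the maximum of the two Euclidean distances, and consider the sheets $\{(v,Q_cv):v\in S^l\}$. Any two sheets meet, because $Q_c-Q_{c'}$ has a kernel. Choose a meeting point for each pair.

Let $N(z,\varrho)$ count the sheets that meet the closed ball $B(z,\varrho)$. For each meeting point $z=(v,y)$, let $\varrho(z)$ be the largest radius $2^i\varrho_0$, $i\ge0$, such that
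\[
N(z,2^i\varrho_0)\ge2\cdot2^{il}.
\]
It exists because $i=0$ qualifies, and $\varrho(z)\le1$ by the bound on $N$.

Write $\varrho=\varrho(z)=2^i\varrho_0$. If $|v'-v|\le\varrho$, every sheet counted above has $|Q_cv'-y|\le3\varrho$. These points lie in $2^{il}$ cubes of diameter $\delta$. At least $2^{il}$ of the indices are thus crowded at $v'$, and their points $(v',Q_cv')$ lie in $B(z,3\varrho)$.

By the Vitali covering lemma, choose disjoint balls $B(z_j,3\varrho_j)$, with $\varrho_j=\varrho(z_j)$, such that the balls $B(z_j,16\varrho_j)$ cover all the meeting points. Maximality of the radii gives
\[
N(N-1)\le\sum_jN(z_j,16\varrho_j)^2\lesssim\sum_j(\varrho_j/\delta)^{2l}.
\]
By disjointness, the expected number of crowded indices is $\gtrsim\sum_j\varrho_j^l(\varrho_j/\delta)^l\gtrsim N^2\delta^l$. This proves \eqref{e:one}.

Finally, reveal the frame vectors $a=1,\dots,\lceil\kappa\rceil$ in turn, and refine each group with $\delta=q^{-\tau_a(\kappa)}$. The $a$th vector is uniform in a space of dimension $n-a+1\ge l+1$, so \eqref{e:one} applies at every step. Composing these inequalities proves the lemma.

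\section{Proof of Lemma \ref{l:fourier}}\label{a:fourier}

Put $w=n_1-k$ and $\epsilon=(\log q)^{-1/2}$. Then $q^\epsilon=q^{o(1)}$, but $q^\epsilon$ eventually exceeds every power of $\log q$. The hypotheses give
\[
\ell-w=k-s_1+l_2\ge2,\qquad k+1\le s_2.
\]
Since $\cA\cap\cL_0$ is empty, it suffices to prove, for $0\le t<n_0-k$, that
\begin{equation}\label{e:goal}
\E\,\cE_k(\cA\cap\cL_{t+1})\lessapprox q^{O(\epsilon)}\mathcal R,\qquad \mathcal R:=\E[\cE_k(\cA\cap\cL_t)+\beta].
\end{equation}
We prove this conditionally on $H=\mathrm{span}(u_1,\dots,u_{k+t+1})$, which determines $\cL_{t+1}$. All expectations below are conditional on $H$.

\subsection{Pieces of Uniform Density}

Let $F(g)=\E\,\cE_k(g)$. This function is superadditive on disjoint sets. By (E1) and (E3), $q^{l_1k}\le F(g)/|g|\lesssim q^{\ell(k+t+1)}$ for nonempty $g\subseteq\cL_{t+1}$.

Let $2\Gamma$ be the largest such ratio, and remove a maximal set whose ratio is at least $\Gamma$. By superadditivity, all remaining ratios are below $\Gamma$. Repeating this partitions $\cL_{t+1}$ into $O(\log q)$ pieces. Each piece $g$ has a number $\Gamma$ with
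\begin{equation}\label{e:piece}
F(g)\ge\Gamma|g|,\qquad F(g')\le2\Gamma|g'|\quad\text{for all }g'\subseteq g.
\end{equation}
By (E2), it suffices to bound $\E\,\cE_k(\cA\cap g)$ for one piece.

\subsection{Frequency Shells}

For grid points $1\ge x_1\ge\dots\ge x_k\ge0$, define the \emph{shell} $S$ to consist of all $\xi\in\Omega_{k+t+1}^*$ with
\[
\lambda_{k+1}(\xi)\le1,\qquad q^{x_i}\le\max\{1,\lambda_i(\xi)\}<q^{x_i+1/J}\quad(i\le k).
\]
There are $\lessapprox1$ shells, and they cover $\Omega_k^*$ for every frame of $H$. For a nonempty shell, put
\[
\rho=\sum_ix_i\le\min\{k,l_1\},\qquad\alpha(\theta)=\sum_i[x_i-\theta]^+.
\]
Let $H'=\mathrm{span}(u_1,\dots,u_{k+t})$. Removing a block of norm at most one changes singular values by at most one. So Lemma \ref{l:frame} gives, for $\xi\in S$, $0\le\theta\le1$, and a large constant $C$,
\begin{align}
\Pr(\xi\in\Omega_k^*\mid H')&\lesssim q^{-t\rho}\,\mathbf 1\{\xi\in\Omega_{k+t}^*\},\label{e:m1}\\
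\Pr(\xi\in\Omega_k^*)&\lesssim q^{-(t+1)\rho}\lesssim\Pr(\xi\in C\Omega_k^*),\label{e:m2}\\
\Pr(\xi\in C\Omega_{k+t+\theta}^*)&\gtrsim q^{-\alpha(\theta)}.\label{e:m3}
\end{align}
For a fresh random frame of all of $\R^{n_1}$, it also gives $\Pr(\xi\in C\Omega_k^*)\gtrsim q^{-w\rho}$.

Integrate against $|\hat g'|^2$ and use \eqref{e:planch}. For every $g'\subseteq g$ we obtain
\begin{equation}\label{e:y}
\int_S|\hat g'|^2\lesssim q^{\ell(k+y)}|g'|,\qquad
q^{\ell(k+y)}:=\min\big\{\Gamma q^{(t+1)\rho},\ q^{l_1k+w\rho},\ q^{\ell(k+t+1)}\big\}.
\end{equation}
The first bound comes from \eqref{e:m2} and \eqref{e:piece}. The second comes from the fresh frame and the hypothesis $\nu_k\le1$. The third comes from (E3). In particular,
\begin{equation}\label{e:slack}
y\le t+1,\qquad \rho-y\ge\rho(1-w/\ell)\ge2\rho/\ell.
\end{equation}

\subsection{Two Estimates for a Shell}

Let $\theta\ge0$ satisfy $t+\theta\le y$, and let $g'$ consist of the members of $g$ that are heavy at $k+t+\theta$. Then
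\begin{equation}\label{e:heavy}
\int_{S\cap C\Omega_{k+t+\theta}^*}|\hat g'|^2\lessapprox q^{\Theta(y)}\beta.
\end{equation}
Indeed, the members that are light at $k+y$ are covered by (E4). By \eqref{e:y}, those heavy at $k+y$ contribute $\lesssim b_{k+y}$.

Next, suppose that $t\ge1$ and $0\le\ell(y-t-\theta)\le\alpha(\theta)+\epsilon$. We claim that
\begin{equation}\label{e:arith}
(t+1)\rho-\alpha(\theta)\ge\Theta(y)-O(\epsilon).
\end{equation}
First, $\rho-\alpha(\theta)=\sum_i\min\{x_i,\theta\}\ge(t+1)\theta$. This is clear if at least $t+1$ of the $x_i$ exceed $\theta$. Otherwise $\alpha(\theta)\le t(1-\theta)$, and it follows from $\rho\ge y\ge t+\theta$. Since $\Theta(y)=ty+(t+1)(y-t)$, \eqref{e:slack} now gives
\[
(t+1)\rho-\alpha(\theta)-\Theta(y)\ge t(\rho-y)-(t+1)(y-t-\theta)\ge\frac{2t\rho-(t+1)(\rho+\epsilon)}{\ell}\ge-O(\epsilon).
\]

\subsection{Low Shells}

For $t\ge1$, call a shell \emph{low} if $\ell(y-t)\le\rho+\epsilon$. For $t=0$, call it low if $y\le\epsilon$. Let $g^+=g\setminus\cL_t$, which is determined by $H'$. Every low shell satisfies
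\begin{equation}\label{e:low}
\E\int_{S\cap\Omega_k^*}|\widehat{g^+}|^2\lessapprox q^{O(\epsilon)}\,\E\beta.
\end{equation}
If $y\ge t$, then \eqref{e:m1} and \eqref{e:heavy} bound the left side by $q^{\Theta(y)-t\rho}\E\beta$, up to logarithms. The exponent is at most $O(\epsilon)$. This follows from \eqref{e:arith} with $\theta=0$ when $t\ge1$, and from $y\le\epsilon$ when $t=0$.

If $y<t$, use \eqref{e:m1}, \eqref{e:y} and $q^{\ell(k+t)}|g^+|\le q^{t^2}\beta$. The resulting exponent is $t(t-\rho)-\ell(t-y)$. It is nonpositive, because $\rho\ge y$ and $t\le\ell$.

\subsection{Completion of the Proof}

Put $\Gamma_0=q^{\ell k+\epsilon}$ if $t\ge1$, and $\Gamma_0=q^{l_1k+\epsilon}$ if $t=0$.

\textbf{Case 1:} $\Gamma\le\Gamma_0$. Every shell is low. This follows from the first term in \eqref{e:y}, using $\rho\le\ell$ when $t\ge1$ and $\rho\le k\le l_2k$ when $t=0$. Summing \eqref{e:low} over shells bounds $\E\,\cE_k(g^+)$. Since $\cA\cap g\subseteq(\cA\cap\cL_t)\cup g^+$, the required bound follows from (E2).

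In the remaining cases $\Gamma>\Gamma_0$. By \eqref{e:piece}, it suffices to show that $\Gamma|g|\lessapprox q^{O(\epsilon)}\mathcal R$. Choose a shell that carries the largest share of $F(g)$. By \eqref{e:m2},
\begin{equation}\label{e:dom}
\Gamma|g|\lessapprox\E\int_{S\cap\Omega_k^*}|\hat g|^2\lesssim q^{-(t+1)\rho}I,\qquad I:=\int_S|\hat g|^2.
\end{equation}
In particular, $q^{\ell(k+y)}|g|\lessapprox I$.

\textbf{Case 2:} $\Gamma>\Gamma_0$ and this shell is low. In the middle term of \eqref{e:dom}, split $g$ into $g^+$, the set $g\cap\cA\cap\cL_t$, and a remainder that is light at $k$. By \eqref{e:low}, the first two parts contribute $\lessapprox q^{O(\epsilon)}\mathcal R$. By (E3), the remainder contributes $\lesssim q^{-\epsilon}\Gamma_0|g|+\E\beta$. Its first term is absorbed into the left side of \eqref{e:dom}.

\textbf{Case 3:} $\Gamma>\Gamma_0$ and this shell is not low. If $t\ge1$, the intermediate value theorem gives $\theta\in[0,y-t]$ with $\ell(y-t-\theta)=\alpha(\theta)+\epsilon$. If $t=0$, take $\theta=y$. By \eqref{e:m3},
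\begin{equation}\label{e:last}
q^{-\alpha(\theta)}I\lesssim\E\int_{S\cap C\Omega_{k+t+\theta}^*}|\hat g|^2.
\end{equation}
Split $g$ into its heavy and light members at level $k+t+\theta$. The heavy part is bounded by \eqref{e:heavy}.

For $t\ge1$, (E3) bounds the light part by a constant times
\[
q^{\ell(k+t+\theta)}|g|=q^{\ell(k+y)-\alpha(\theta)-\epsilon}|g|\lessapprox q^{-\epsilon}q^{-\alpha(\theta)}I,
\]
which is absorbed into the left side of \eqref{e:last}.

For $t=0$, we have $k+y\le k+1\le s_2$. So (E3) bounds the light part by a constant times $q^{l_1(k+y)}|g|+q^{\Theta(y)}\E\beta$. The first term is again absorbed, since
\[
l_2(k+y)-\alpha(y)\ge k+y-k(1-y)\ge y>\epsilon.
\]

In both situations, \eqref{e:dom} and \eqref{e:last} give
\[
\Gamma|g|\lessapprox q^{\Theta(y)+\alpha(\theta)-(t+1)\rho}\,\E\beta.
\]
For $t\ge1$, the exponent is at most $O(\epsilon)$ by \eqref{e:arith}. For $t=0$, it is nonpositive, because
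\[
\rho-\alpha(y)=\sum_i\min\{x_i,y\}\ge\min\{\rho,y\}=y=\Theta(y).
\]
This proves \eqref{e:goal}, and hence the lemma.

\end{document}
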